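# Nested Anchors under Nonexpansive Drift: An Exact Convergence Criterion, Escaping Orbits, and a Brjuno Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Projections onto nested affine anchors that shrink to a point converge in norm, and so do the iterates of an averaged linear map. We determine exactly when norm convergence survives *interleaving* the two. Let $S$ be an averaged linear drift on a real Hilbert space, and let $2\arctan\gamma(\delta)$ be the angle under which its numerical range is seen from $1+\delta$. On any schedule with bounded gaps, all anchored orbits converge in norm if and only if

$$\int_0^1\frac{d\delta}{\delta\,(1+\gamma(\delta))}=\infty .$$

No normality or compactness is assumed. When the integral diverges, we prove an explicit *envelope*. When it converges, we construct an *escaping orbit* that keeps any prescribed fraction less than one of its initial norm. For Krasnosel'skii–Mann averages of rotations with angles $\theta_m\downarrow0$, escape is possible exactly under the Brjuno-type condition $\sum_m\theta_m\log(\theta_m/\theta_{m+1})<\infty$. The same threshold holds for unaveraged rotations with lacunary angles that are anchored at every step.

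## Executive Summary (non-archival)

Alpay, Kilictas and Alakkad [1] give two separate routes to convergence. The first allows drift but needs a product of Lipschitz moduli to vanish [1, Thm. 5.2]. The second uses nested anchors and needs no contraction, but allows no drift [1, Prop. 7.1]. We ask: **which drifts of Lipschitz modulus one can outrun a nest of anchors?**

Theorem 5.4 answers this for all averaged linear drifts. Its two halves are a convergence envelope (Theorem 4.1) and an escape construction valid for every linear nonexpansive drift with finite integral (Theorem 5.3). As a consequence, cyclic projections never escape (Example 4.2), while a Douglas–Rachford drift can escape unless its small angles are absent or extremely sparse (Corollary 7.1). Theorem 7.2 treats isometric drifts.

## 1. Preliminaries and Notation

**Spaces and operators.** Throughout, $\mathcal H$ is a real Hilbert space. The drift is an affine nonexpansive map fixing a point common to all anchors. We move that point to the origin, so the drift is a linear operator $S$ with $\|S\|\le1$. It is *$\alpha$-averaged* if $S=(1-\alpha)I+\alpha T$ with $\|T\|\le1$ and $0<\alpha<1$. The spectrum $\sigma(S)$ and the numerical range $W(S)$ refer to the complexification.

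**Orbits.** A *nest* is a sequence of closed subspaces $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$, with repetitions allowed. It *vanishes* if $\bigcap_k\mathcal A_k=\{0\}$. A *schedule* is a sequence of event times $0=n_0<n_1<\cdots$. The orbit of $x_0$ is

$$x_n=\begin{cases}P_{\mathcal A_k}Sx_{n-1},&n=n_k,\\ Sx_{n-1},&\text{otherwise.}\end{cases}$$

The norms $\|x_n\|$ are nonincreasing. We call $S$ *anchorable* on a schedule if $\|x_n\|\to0$ for every vanishing nest and every $x_0$.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $M$ | Bound on the gaps $n_k-n_{k-1}$, when one is assumed |
| $B,\ b$ | Dissipation: $B=I-\frac12(S+S^*)\ge0$ and $b(u)=\langle Bu,u\rangle$ |
| $K,\ \omega$ | Rotation: $K=\frac12(S-S^*)$ and $\omega(u,v)=\langle Ku,v\rangle$ |
| $\lVert u\rVert_\delta$ | $(b(u)+\delta\lVert u\rVert^2)^{1/2}$ |
| $C$ | A constant that may change between lines and, unless stated otherwise, depends only on $S$ and $M$ |

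**Standard inequalities.** We use Hardy's inequality, $\sum_{n\ge1}\big(\frac1n\sum_{t=0}^{n-1}\beta_t\big)^2\le4\sum_{t\ge0}\beta_t^2$. We also use Bernstein's inequality, $\max_{|\zeta|\le1}|p'|\le L\max_{|\zeta|=1}|p|$ for polynomials of degree at most $L$.

## 2. Related Work and Positioning

The event-indexed model comes from [1]. Without anchors, iterates of an averaged linear map converge in norm [2]; see [3] for variable relaxation parameters and [4] for cyclic projections.

The closest result we know with nested projections follows from the proof of Paszkiewicz's conjecture by Ando, Miyamoto and Ozawa [5]. They show that $T_k\cdots T_1$ converges strongly for positive contractions $T_1\ge T_2\ge\cdots$. Taking $T_k=S^{1/2}P_{\mathcal A_k}S^{1/2}$ shows that a positive self-adjoint drift is anchorable when every step is an event. Such a drift has $\gamma\equiv0$. We know of no earlier characterization for non-self-adjoint drifts.

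Our convergence proofs pair a late iterate with all earlier increments, an idea used by Jones [6] and Sakai [7]. Carrying a vector along an orthonormal sequence with summable losses is the mechanism of the divergence examples of Hundal [8], Paszkiewicz [9], and Kopecká and Müller [10]. Those examples construct their own operators and revisit finitely many sets. Here the drift is prescribed, and an anchor is never revisited once it has been replaced by a smaller one. The series in §7 has the form of Brjuno's small-divisor series [11], but we use no small-divisor theory.

## 3. Dissipation, Rotation, and Aperture

**Definition 3.1 (Aperture).** For $\delta>0$, let

$$\gamma(\delta)=\big\|(B+\delta)^{-1/2}K(B+\delta)^{-1/2}\big\|,\qquad \mathcal I(S)=\int_0^1\frac{d\delta}{\delta(1+\gamma(\delta))}.$$

Thus $\gamma(\delta)$ is the least constant in $|\omega(u,v)|\le\gamma(\delta)\|u\|_\delta\|v\|_\delta$. It is continuous and nonincreasing in $\delta$.

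**Lemma 3.2 (Geometry and dissipation bounds).** *We have*

$$\gamma(\delta)=\sup_{\lambda\in W(S)}\frac{|\operatorname{Im}\lambda|}{1+\delta-\operatorname{Re}\lambda}$$

*and*

$$\|(I-S)u\|^2,\ \ \|(I-S^*)u\|^2,\ \ \|Ku\|^2\ \le\ 2b(u).\tag{1}$$

*If $S$ is $\alpha$-averaged, then*

$$\|Su\|^2\le\|u\|^2-2(1-\alpha)b(u).\tag{2}$$

*Proof.* For a unit vector $\zeta=u+\mathrm iv$, the number $\lambda=\langle S\zeta,\zeta\rangle$ satisfies $|\operatorname{Im}\lambda|=2|\omega(u,v)|$ and $1+\delta-\operatorname{Re}\lambda=\|u\|_\delta^2+\|v\|_\delta^2$. Optimizing the relative scale of $u$ and $v$ gives the formula for $\gamma$.

Next, $\|(I-S)u\|^2=2b(u)+\|Su\|^2-\|u\|^2\le2b(u)$. The same holds for $S^*$, and hence for $K$ by the triangle inequality. In the averaged case, applying this bound to $T$ gives $\|(I-S)u\|^2\le2\alpha b(u)$, which is equivalent to (2). ∎

## 4. Nested-Anchor Convergence and Envelopes

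For $s\ge1$, put

$$w(s)=\frac1{s\,(1+\gamma(s^{-2}))}.$$

This function is decreasing, and $\int_1^\infty w(s)\,ds=\frac12\mathcal I(S)$.

**Theorem 4.1 (Convergence; explicit envelope).** *Let $S$ be $\alpha$-averaged. For every schedule, every nest and all $1\le l\le k$,*

$$\|x_{n_k}\|^2\le\|P_{\mathcal A_l}x_0\|^2+\frac{14\,\|x_0\|^2}{(1-\alpha)\sum_{j=l}^kw(n_j)}.\tag{3}$$

*If $\sum_kw(n_k)=\infty$, then $x_n\to P_Fx_0$ in norm, where $F=\ker(I-S)\cap\bigcap_k\mathcal A_k$. This holds in particular when $\mathcal I(S)=\infty$ and $n_k=O(k)$.*

*Proof.* Normalize $\|x_0\|=1$ and put $\beta_t=(b(x_t)+\max(t,1)^{-2})^{1/2}$. By (2),

$$\sum_{t\ge0}\beta_t^2\le\frac1{2(1-\alpha)}+1+\frac{\pi^2}6\le\frac7{2(1-\alpha)}.$$

Let $n=n_k$. Every vector removed by a projection up to time $n$ is orthogonal to $\mathcal A_k$, and $x_n\in\mathcal A_k$. Therefore

$$\Delta_k:=\|x_n\|^2-\langle x_0,x_n\rangle=\sum_{t<n}\langle(K-B)x_t,x_n\rangle .$$

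Take $\delta=n^{-2}$. Each summand is at most $(1+\gamma(\delta))\|x_t\|_\delta\|x_n\|_\delta$ in absolute value, and $\|x_t\|_\delta\le\beta_t$ for $t\le n$. Hence $w(n)|\Delta_k|\le\beta_n\cdot\frac1n\sum_{t<n}\beta_t$. The Cauchy–Schwarz and Hardy inequalities give

$$\sum_kw(n_k)|\Delta_k|\le2\sum_t\beta_t^2\le\frac7{1-\alpha}.\tag{4}$$

For $l\le j\le k$ we have $\langle x_0,x_{n_j}\rangle\le\frac12\|P_{\mathcal A_l}x_0\|^2+\frac12\|x_{n_j}\|^2$. Thus $\Delta_j\ge\frac12(\|x_{n_k}\|^2-\|P_{\mathcal A_l}x_0\|^2)$, and (4) gives (3).

Vectors of $F$ are fixed by $S$, by the projections and, by (1), by $S^*$. To identify the limit we may therefore assume $x_0\perp F$, and then $x_n\perp F$ for all $n$. Since $b(x_n)\to0$, (1) gives $(I-S)x_n\to0$. Every weak cluster point of $(x_{n_k})$ thus lies in $F\cap F^\perp=\{0\}$. It follows that $\Delta_k\to\lim_n\|x_n\|^2$, and (4) forces this limit to be zero. The last assertion is the integral test. ∎

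**Where it holds / where not.** The envelope needs no bound on the gaps. Averagedness is used through (2) and cannot be dropped (Example 7.3).

**Example 4.2 (Cyclic projections).** A finite product $S$ of orthogonal projections is averaged. Its numerical range lies in the convex hull of $1$ and a disc $\{|\lambda|\le r\}$ with $r<1$ [12, Prop. 4.1]. Thus $\gamma$ is bounded, and $S$ is anchorable on every schedule with $\sum_k1/n_k=\infty$.

## 5. Escape from Nested Anchors

When $\mathcal I(S)<\infty$, the drift has pairs of directions along which it rotates much faster than it dissipates. We first arrange these pairs into a slowly varying sequence. From it we build subspaces $V_i$ on which the drift is close to a rotation of a single plane. We then pass from $V_i$ to $V_{i+1}$ at a moment when the rotating state lies almost inside $V_{i+1}$.

**Lemma 5.1 (Slowly varying pairs).** *Suppose $\mathcal I(S)<\infty$. There are vectors $u_i^0,u_i^1$ for $i\ge1$, and a positive, nonincreasing, summable sequence $(\kappa_i)$, such that for $a,a'\in\{0,1\}$:*

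*(a) $\frac12\le\omega(u_i^0,u_i^1)\le4$;*

*(b) $b(u_i^a)\le\kappa_i$ and $\|u_i^a\|\le C2^i$;*

*(c) whenever $l\le j,k\le N$,*

$$|\omega(u_j^a,u_k^{a'})-\omega(u_l^a,u_l^{a'})|\le64(1+N-l)^2/l.$$

*Proof.* Since $\mathcal I(S)<\infty$, the function $\gamma$ is unbounded. In particular $K\ne0$, so $\gamma>0$ everywhere. Put $G_m=\gamma(2^{-2^m})$ for $m\ge0$. On $[2^{-2^m},2^{-2^{m-1}}]$ we have $\gamma\le G_m$. Integrating over these intervals gives $\sum_m2^m/G_m<\infty$.

Set $\Gamma_m=\min_{0\le l\le m}4^{m-l}G_l$. Then

$$\Gamma_m\le G_m,\qquad\Gamma_m\le\Gamma_{m+1}\le4\Gamma_m,\qquad\sum_m\frac{2^m}{\Gamma_m}\le2\sum_l\frac{2^l}{G_l}<\infty .$$

Starting from $\delta_0=\frac12$, the intermediate value theorem provides a nonincreasing sequence $\delta_m\ge2^{-2^m}$ with $\gamma(\delta_m)=\Gamma_m$. Choose vectors $p_m^0,p_m^1$ with

$$\omega(p_m^0,p_m^1)=1,\qquad\|p_m^a\|_{\delta_m}^2\le2/\Gamma_m .$$

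By successively changing the signs of both vectors of a pair, we arrange that

$$\omega(p_m^0,p_{m+1}^1)+\omega(p_{m+1}^0,p_m^1)\ge0.\tag{5}$$

For $l\le m$ we have $\|\cdot\|_{\delta_m}\le\|\cdot\|_{\delta_l}$, so

$$|\omega(p_l^a,p_m^{a'})|\le2\sqrt{\Gamma_m/\Gamma_l}\le2^{1+m-l}.\tag{6}$$

For $i=2^m(1+s)$ with $0\le s<1$, define

$$u_i^a=(1-s)p_m^a+sp_{m+1}^a,\qquad\kappa_i=2/\Gamma_m .$$

The sequence $(\kappa_i)$ is nonincreasing and summable. By (5), $\omega(u_i^0,u_i^1)\ge(1-s)^2+s^2\ge\frac12$, and (6) gives the upper bound in (a). Convexity gives $b(u_i^a)\le\kappa_i$ and $\|u_i^a\|^2\le2/(\Gamma_0\delta_{m+1})\le C4^i$, which is (b).

The vectors in (c) are convex combinations of the $p_m^a$ or $p_m^{a'}$ with $l/2\le2^m\le2N$. By (6), $|\omega|\le8N/l$ on any pair of these. Passing from index $l$ to index $j$ or $k$ changes the coefficients by at most $4(N-l)/l$ in $\ell_1$ norm. The difference in (c) is therefore at most $64(N-l)N/l^2$. Since $N/l\le1+N-l$, this proves (c). ∎

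**Lemma 5.2 (Subspaces with one active plane).** *Suppose $\mathcal I(S)<\infty$. There are closed subspaces $V_{i_0}\supset V_{i_0+1}\supset\cdots$, each of codimension one in its predecessor, with intersection $\{0\}$, and two-dimensional subspaces $\Pi_i\subset V_i$, with the following properties.*

*Let $P_i$ and $Q_i$ be the projections onto $V_i$ and $\Pi_i$. There are quarter-turns $J_i$ of $\Pi_i$, extended by zero on $\Pi_i^\perp$, and rates $r_i\in[C^{-1}16^{-i},C16^{-i}]$ such that, for $i_0\le l\le i$,*

$$b(x)\le C\kappa_i16^{-i}\|x\|^2\qquad(x\in V_i),\tag{7}$$

$$\|P_iKP_i-r_iJ_i\|\le C16^{-i}/i,\tag{8}$$

$$\|(P_i-Q_i)KP_l\|\le C16^{-l}2^{l-i}/l.\tag{9}$$

*Proof.* **Almost stationary directions.** Choose inductively an orthonormal sequence $(\eta_j)$ with

$$b(\eta_j)\le\min(\kappa_j16^{-j},\,32^{-2j}).$$

If this failed at some step, we would have $b(u)\ge c\|u\|^2$ on a closed subspace of finite codimension, for some $c>0$. The spectral subspace of $B$ for $[0,c/2]$ would then be finite-dimensional. Hence $b(u)\ge c'\|u\|^2$ on $(\ker B)^\perp$ for some $c'>0$. By (1), the skew operator $K$ vanishes on $\ker B$, so $|\omega(u,v)|\le\sqrt{b(u)b(v)}/c'$ for all $u,v$. This contradicts the unboundedness of $\gamma$.

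**The subspaces.** Let $\bar j\in\{0,1\}$ be the parity of $j$, and put

$$f_j=\eta_j+4^{-j}u_j^{\bar j}.$$

By Lemma 5.1(b), $\|f_j-\eta_j\|\le C2^{-j}$. For $i_0$ large and every $c\in\ell_2$, it follows that

$$\tfrac12\|c\|_2\le\Big\|\sum_{j\ge i_0}c_jf_j\Big\|\le\tfrac32\|c\|_2.\tag{10}$$

Let $V_i=\{\sum_{j\ge i}c_jf_j:c\in\ell_2\}$. By (10), these subspaces are closed and have the stated codimensions and intersection. Since $\sqrt b$ is a seminorm, $b(f_j)\le4\kappa_j16^{-j}$, and Cauchy–Schwarz gives (7).

**The planes.** For $x=\sum_{j\ge i}c_jf_j\in V_i$, define

$$\phi_i^a(x)=\sum_{j\ge i,\ \bar j=a}4^{-j}c_j,\qquad\Phi_ix=\phi_i^0(x)u_i^0+\phi_i^1(x)u_i^1 .$$

Let $\Pi_i$ be the orthogonal complement of $\ker\phi_i^0\cap\ker\phi_i^1$ in $V_i$. The skew form

$$\omega(\Phi_ix,\Phi_iy)=\omega(u_i^0,u_i^1)\big(\phi_i^0(x)\phi_i^1(y)-\phi_i^1(x)\phi_i^0(y)\big)$$

on $V_i$ depends only on $Q_ix$ and $Q_iy$. It therefore equals $r_i\langle J_ix,y\rangle$, where $r_i$ is its norm and $J_i$ is a quarter-turn of $\Pi_i$. On the coefficient space $\ell_2$, the functionals $\phi_i^0,\phi_i^1$ are orthogonal and have norms comparable to $4^{-i}$. Lemma 5.1(a) and (10) now give the bounds on $r_i$.

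**The error.** We claim that for unit vectors $x\in V_l$ and $y\in V_i$ with $l\le i$,

$$|\omega(x,y)-\omega(\Phi_lx,\Phi_iy)|\le C16^{-l}2^{l-i}/l.\tag{11}$$

Write $x=x'+x''$, where $x'=\sum c_j\eta_j$ and $x''=\sum c_j4^{-j}u_j^{\bar j}$, and split $y$ in the same way. By (10), all coefficients are at most $2$ in absolute value. By (1) and the choice of $\eta_j$, we have $\|Kx'\|\le C32^{-l}$ and $\|Ky'\|\le C32^{-i}$. Also $\|y''\|\le C2^{-i}$. Hence

$$|\omega(x,y)-\omega(x'',y'')|=|\omega(x,y')+\omega(x',y'')|\le C32^{-l}2^{l-i}.$$

Two applications of Lemma 5.1(c) with $N=\max(j,k)$ give

$$\begin{aligned}|\omega(x'',y'')-\omega(\Phi_lx,\Phi_iy)|&\le4\sum_{j\ge l}\sum_{k\ge i}4^{-j-k}\big|\omega(u_j^{\bar j},u_k^{\bar k})-\omega(u_l^{\bar j},u_i^{\bar k})\big|\\&\le\frac Cl\sum_{j\ge l}4^{-j}(1+j-l)^2\sum_{k\ge i}4^{-k}(1+k-l)^2\\&\le C16^{-l}2^{l-i}/l .\end{aligned}$$

This proves (11). Taking $l=i$ gives (8). Taking $y\in V_i$ orthogonal to $\Pi_i$, so that $\Phi_iy=0$, gives (9). ∎

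**Theorem 5.3 (Escape with arbitrarily small loss).** *Let $\|S\|\le1$ and $\mathcal I(S)<\infty$. For every schedule with gaps at most $M$ and every $\varepsilon>0$, there are a vanishing nest and a unit vector $x_0$ such that $\|x_n\|^2\ge1-\varepsilon$ for all $n$.*

*Proof.* Put $D=I-S$. For a gap $1\le g\le M$, write

$$S^g=I+gK+R_g,\qquad R_g=-gB+D\Big(\sum_{0\le h<j<g}S^h\Big)D .$$

By (1), $|\langle R_gx,y\rangle|\le g^2\sqrt{b(x)b(y)}$. Since $(\kappa_l)$ is nonincreasing and summable, $\kappa_l\le C/l$. Thus (7) gives

$$\|P_iR_gP_l\|\le C\kappa_l16^{-l}2^{l-i}\le C16^{-l}2^{l-i}/l\qquad(l\le i).\tag{12}$$

Fix a large index $i_1\ge i_0$. No constant below depends on $i_1$. By (8), $\|P_{i_1}KP_{i_1}\|\ge r_{i_1}/2$, so we can choose a unit initial state of the form

$$x_0=P_{i_1}Kv,\qquad v\in V_{i_1},\quad\|v\|\le C16^{i_1}.$$

**Choice of anchors.** We proceed in stages $i=i_1,i_1+1,\dots$. Stage $i$ starts from a state $X_i\in V_i$, with $X_{i_1}=x_0$. Let $\nu_i$ be a unit normal to $V_{i+1}$ in $V_i$. The function $t\mapsto\langle e^{tJ_i}Q_iX_i,\nu_i\rangle$ is a real linear combination of $\cos t$ and $\sin t$, so it has a zero $t_i\in(0,\pi]$.

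End the stage at the first event for which its elapsed time $\tau_i$ is at least $t_i/r_i$. Then

$$0\le r_i\tau_i-t_i\le Mr_i,\qquad\tau_i\le C16^i.\tag{13}$$

Use the anchor $V_{i+1}$ at this last event, and $V_i$ at all earlier events of the stage. Every stage is finite, so the anchors form a vanishing nest. If the gaps of the stage are $g_1,\dots,g_N$, then $N\le\tau_i$ and

$$X_{i+1}=P_{i+1}Y_i,\qquad Y_i:=(P_iS^{g_N})\cdots(P_iS^{g_1})X_i .$$

**Step 1: waiting costs little.** For a unit vector $x\in V_i$, skewness of $K$ and (12) give

$$\|P_iS^gx\|\ge\langle S^gx,x\rangle\ge1-C\kappa_i16^{-i}.$$

By (13), $\|Y_i\|\ge\|X_i\|-C\kappa_i$.

**Step 2: the state stays near the active plane.** Across a gap $g$ in a stage $l<i$, a state $y\in V_l$ changes by $(gK+R_g)y$ plus a vector orthogonal to $V_{l+1}$. The operator $P_i-Q_i$ annihilates the latter vector. Apply this operator to $x_0$ and to all these increments. By (9), (12) and (13),

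$$\|X_i-Q_iX_i\|\le\|(P_i-Q_i)Kv\|+C\sum_{l=i_1}^{i-1}\frac{2^{l-i}}l\le C\sum_{l=1}^i\frac{2^{l-i}}l\le\frac Ci .$$

**Step 3: shrinking the anchor costs little.** On $V_i$, the contractions $P_iS^g$ and $e^{gr_iJ_i}$ differ in norm by at most $C16^{-i}/i$. This follows from (8), (12) and $\|e^{sJ_i}-I-sJ_i\|\le s^2/2$. Telescoping over the stage gives $\|Y_i-e^{\tau_ir_iJ_i}X_i\|\le C/i$. By Step 2 and (13),

$$\|Y_i-e^{t_iJ_i}Q_iX_i\|\le C/i .$$

The choice of $t_i$ now gives $|\langle Y_i,\nu_i\rangle|\le C/i$.

**Step 4: summation.** By Steps 1 and 3,

$$\|X_{i+1}\|^2=\|Y_i\|^2-\langle Y_i,\nu_i\rangle^2\ge\|X_i\|^2-C(\kappa_i+i^{-2}).$$

Choose $i_1$ so that $C\sum_{i\ge i_1}(\kappa_i+i^{-2})\le\varepsilon$. Then $\|X_i\|^2\ge1-\varepsilon$ for all $i$. Monotonicity of $\|x_n\|$ extends the bound to all times. ∎

**Where it holds / where not.** The drift need not be averaged. Real scalars are used to find the zero $t_i$. The escaping orbit tends weakly to zero, so it has no norm limit.

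**Theorem 5.4 (Exact criterion).** *Let $S$ be an averaged linear operator on a real Hilbert space, and fix any schedule with bounded gaps. Then $S$ is anchorable if and only if $\mathcal I(S)=\infty$. More precisely,*

$$\sup_{\text{vanishing nests}}\ \sup_{\|x_0\|\le1}\ \lim_{n\to\infty}\|x_n\|=\begin{cases}0,&\mathcal I(S)=\infty,\\1,&\mathcal I(S)<\infty.\end{cases}$$

*Proof.* Combine Theorems 4.1 and 5.3. ∎

**Example 5.5 (Logarithmic borderline).** Fix $p>0$. Let $S$ be the direct sum over $j\ge j_0$ of multiplication by

$$\lambda_j=1-e^{-j}j^{-p}+\mathrm ie^{-j}$$

on $\mathbb C\cong\mathbb R^2$. For $j_0$ large, $|2\lambda_j-1|\le1$, so $S$ is $\frac12$-averaged. Here $\gamma(\delta)=\sup_j(\delta e^j+j^{-p})^{-1}$, which is comparable to $\log^p(1/\delta)$ as $\delta\to0$. Thus $S$ is anchorable on bounded-gap schedules exactly when $p\le1$. In particular, the sector condition of Example 4.2 is not necessary.

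## 6. Evidence map (assumptions → checks)

*Table 2. Hypotheses and proof devices.*

| Result | Assumptions | Quantity to check | Proof device |
|---|---|---|---|
| Theorem 4.1 | Averaged drift | $\sum_kw(n_k)=\infty$ | Nested orthogonality; Hardy's inequality |
| Theorem 5.3 | Nonexpansive drift; bounded gaps | $\mathcal I(S)<\infty$ | Active planes; timed shrinking |
| Corollary 7.1 | Averaged rotation; bounded gaps | $\int_0^1\theta^+(t)\,dt/t$ | Spectral theorem |
| Theorem 7.2 | Lacunary rotation; $n_k=k$ | $\sum_m\theta_m\log(1/\theta_{m+1})$ | Polynomial interpolation; Hardy's inequality |

## 7. Rotations and the Brjuno Threshold

Let $U$ be an orthogonal operator, with angle set $\Theta=\{\theta\in(0,\pi]:e^{\mathrm i\theta}\in\sigma(U)\}$. For $0<t\le1$, let $\theta^+(t)$ be the smallest element of $\Theta\cup\{\pi\}$ that is at least $t$.

**Corollary 7.1 (Krasnosel'skii–Mann specialization).** *Let $S=(1-\alpha)I+\alpha U$ with $0<\alpha\le1$. Then*

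$$\mathcal I(S)<\infty\iff\int_0^1\theta^+(t)\,\frac{dt}t<\infty.\tag{14}$$

*If $\Theta$ is a sequence $\theta_m\downarrow0$, this is equivalent to $\sum_m\theta_m\log(\theta_m/\theta_{m+1})<\infty$. For $\alpha<1$ and bounded gaps, $S$ is anchorable exactly when the integral in (14) diverges.*

*Proof.* By the spectral theorem,

$$\gamma(\delta)=\sup_{\theta\in\Theta\cup\{\pi\}}\frac{\alpha\sin\theta}{\delta+\alpha(1-\cos\theta)}.$$

The quotient is at most $1$ for $\theta<\delta$, and it is always at most $\cot(\theta/2)\le2/\theta$. For $\sqrt\delta\le\theta\le1$ it is at least $\alpha/(4\theta)$. Hence

$$\frac{\alpha}{4\,\theta^+(\sqrt\delta)}\le1+\gamma(\delta)\le\frac C{\theta^+(\delta)}.$$

Taking reciprocals and integrating against $d\delta/\delta$ proves (14). The series arises because $\theta^+=\theta_m$ on $(\theta_{m+1},\theta_m]$. The last assertion is Theorem 5.4. ∎

If the angles decrease at least geometrically, then $\sum_m\theta_m\log(1/\theta_m)$ converges. With $q_m=1/\theta_m$, the escape condition then takes Brjuno's form $\sum_m(\log q_{m+1})/q_m<\infty$.

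An isometry does not satisfy (2), so convergence for $U$ itself needs a different argument.

**Theorem 7.2 (Isometric drift; lacunary angles).** *Suppose $\Theta=\{\theta_1>\theta_2>\cdots\}$ is infinite and $\theta_{m+1}\le\rho\theta_m$ for some $\rho<1$. Then $U$ is anchorable on the schedule $n_k=k$ if and only if*

$$\sum_m\theta_m\log(1/\theta_{m+1})=\infty .$$

*Proof.* If the series converges, apply (14) with $\alpha=1$ and Theorem 5.3.

Conversely, suppose that a vanishing nest has an orbit with $\|x_0\|=1$ and $\|x_n\|\to\ell>0$. We show that the series converges. We complexify the space and the anchors, and allow constants to depend on $\ell$.

**Reduction to a distance estimate.** Put $d_n=Ux_{n-1}-x_n$. Then $d_n\perp\mathcal A_n$, $\sum_n\|d_n\|^2\le1$, and

$$U^jx_n=x_{n+j}+\sum_{h=1}^jU^{j-h}d_{n+h}.\tag{15}$$

The spectrum of $U$ is countable, so $U$ has an orthonormal eigenbasis and $\{U^nx_0\}$ is relatively compact. Since $x_n\to0$ weakly, $\langle U^nx_0,x_n\rangle\to0$. Expand $U^nx_0$ by (15) and pair with $x_n$. For large $n$, this gives

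$$\frac{\ell^2}2\le\sum_{k=1}^n\|d_k\|\operatorname{dist}(U^{k-n}x_n,\mathcal A_n).\tag{16}$$

**Interpolation.** For large $m$, the set $\Lambda=\{1\}\cup\{e^{\pm\mathrm i\theta_j}:j\le m\}$ is $s$-separated in arc length, where $s=(1-\rho)\theta_m$. Put $N=\lceil9/s\rceil$ and $L=L_m=2N$. For $\lambda\in\Lambda$, let

$$\chi_\lambda(\zeta)=\Big(\frac1N\sum_{j=0}^{N-1}(\bar\lambda\zeta)^j\Big)^2 .$$

Then $\chi_\lambda(\lambda)=1$. At arc distance $t$ from $\lambda$, we have $|\chi_\lambda|\le\min(1,\pi^2/(Nt)^2)$. The off-diagonal absolute row sums of the matrix $(\chi_\lambda(\mu))_{\mu,\lambda\in\Lambda}$ are therefore at most $2\sum_{j\ge1}\pi^2/(9j)^2<\frac12$. Likewise, $\sum_\lambda|\chi_\lambda|\le\frac52$ on the unit circle.

By a Neumann series, any data of modulus at most one on $\Lambda$ are interpolated by a polynomial $p(\zeta)=\sum_{j=0}^Lp_j\zeta^j$ with $|p|\le5$ on the circle.

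**The distance estimate.** Let $n\ge L$ and $1\le k\le n$, and interpolate $\lambda\mapsto\lambda^{k-n}$. Every point of $\sigma(U)$ is within arc distance $\theta_{m+1}$ of $\Lambda$. Bernstein's inequality gives

$$\|p(U)-U^{k-n}\|\le(5L+n)\theta_{m+1}\le6n\theta_{m+1}.$$

By (15), $p(U)x_n$ differs from a vector of $\mathcal A_n$ by $\sum_{h=1}^L\psi_h(U)d_{n+h}$, where $\psi_h(\lambda)=\sum_{j\ge h}p_j\lambda^{j-h}$. For $|\zeta|=|\lambda|=1$,

$$\Big|\sum_{h=1}^L\psi_h(\lambda)\zeta^{h-1}\Big|=\Big|\frac{p(\zeta)-p(\lambda)}{\zeta-\lambda}\Big|\le\min\Big(5L,\frac{10}{|\zeta-\lambda|}\Big).$$

Parseval's identity gives $\sum_h|\psi_h(\lambda)|^2\le CL$. Thus the row operator $(\psi_1(U),\dots,\psi_L(U))$ has norm at most $C\sqrt L$, and

$$\operatorname{dist}(U^{k-n}x_n,\mathcal A_n)\le CLE_{m,n}+6n\theta_{m+1},\qquad E_{m,n}^2:=\frac1L\sum_{h=1}^L\|d_{n+h}\|^2 .$$

**Summation over scales.** Put $H_n=\frac1n\sum_{k\le n}\|d_k\|\le n^{-1/2}$. Then (16) becomes

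$$\ell^2/2\le CnL_mH_nE_{m,n}+6n^{3/2}\theta_{m+1}.$$

Let $I_m$ be the set of integers in $[L_m,\theta_{m+1}^{-1/2}]$, which may be empty. On $I_m$, the last term is at most $6\theta_{m+1}^{1/4}$. For all $m\ge m_0$, with $m_0$ large, it follows that

$$\theta_m/n\le CH_nE_{m,n}\qquad(n\in I_m).$$

Since $L_{m+1}\ge1/\theta_{m+1}$, we may also assume that the intervals $[L_m,2\theta_{m+1}^{-1/2}]$ are disjoint for $m\ge m_0$. Hence $\sum_{m\ge m_0}\sum_{n\in I_m}E_{m,n}^2\le1$. Hardy's inequality gives $\sum_nH_n^2\le4$. By Cauchy–Schwarz,

$$\sum_{m\ge m_0}\theta_m\sum_{n\in I_m}\frac1n<\infty .$$

The inner sum is at least $\frac12\log(1/\theta_{m+1})-\log L_m$. Lacunarity gives $\sum_m\theta_m\log L_m<\infty$, so $\sum_m\theta_m\log(1/\theta_{m+1})<\infty$. ∎

**Where it holds / where not.** The angles may have any multiplicities. Corollary 7.1 needs no lacunarity. We do not claim Theorem 7.2 for general angle sets or for other schedules.

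**Example 7.3 (Douglas–Rachford; need for averaging).** In each plane of $\bigoplus_m\mathbb R^2$, take two lines meeting at angle $\theta_m/2$. Their direct sums are two closed subspaces. The product $U$ of the reflections in these subspaces has angles $\theta_m$, and the Douglas–Rachford operator is $(I+U)/2$.

(i) If $\theta_m=2^{-m}$, the Douglas–Rachford drift admits an escaping orbit, although it differs from $I$ by a trace-class operator. Alternating projections between the same two subspaces are anchorable by Example 4.2.

(ii) Let $\theta_{m+1}=\exp(-\theta_m^{-a})$, with $a>0$ and $\theta_1$ small. Then both $U$ and $(I+U)/2$ are anchorable on $n_k=k$ exactly when $a\ge1$.

(iii) For $U$ as in (i), the drift $-U$ has $B\ge I$, so $\mathcal I(-U)=\infty$. Its orbits agree up to sign with those of $U$, so it is not anchorable. Theorem 4.1 therefore fails without averaging.

## 8. Scheduling Patterns, Risks, and Mitigations

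**Periodic or adversarial bounded gaps.** For an averaged drift, anchorability is the same on all such schedules. If $\mathcal I(S)<\infty$, even projecting at every step does not guarantee convergence. *Mitigation:* use a drift with $\gamma(\delta)=O(\log(1/\delta))$ as $\delta\to0$, or add the strict contractions of [1, Thm. 5.2].

**Random gaps.** Independent, identically distributed gaps with finite mean give $n_k=O(k)$ almost surely. An averaged drift with $\mathcal I(S)=\infty$ is then anchorable almost surely, even if the nest is chosen after the schedule is known.

## Future Work

**Unaveraged drifts.** Characterize anchorability for all linear contractions. By Example 7.3(iii), the answer must involve points of the unit circle other than $1$.

**Unbounded gaps.** Decide for which schedules the condition $\sum_kw(n_k)=\infty$ is also necessary.
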